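# Annealed Allen–Cahn Message Passing: Worst-Case Clustering Guarantees under Frustrated Attraction and Repulsion

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen–Cahn message passing (ACMP) moves node features under attractive forces, repulsive forces and a double-well potential. Its clustering theory assumes that some two-coloring agrees with every force and that the features start out separated. We remove both assumptions for an annealed version of ACMP. In this version, fixed symmetric forces act through the degree-normalized signed Laplacian, the well deepens linearly with depth, and a small noise is added between layers.

Let $\varepsilon$ be the least weight fraction of forces that a two-coloring must violate, and let $\eta>0$. On every graph, with probability $1-\eta$, one scalar channel with the usual quartic well yields a randomized two-coloring whose expected violation is at most $(2\varepsilon)^{8/17}+\eta$. For small $\eta$ it is a $0.70$-approximation for Max-Cut and its signed version, compared with the $0.614$ known for spectral partitioning. With the squared Gaussian isoperimetric profile as the well, and a small linear leak, the bound becomes $\sqrt{2\varepsilon}-\varepsilon+\eta$. Under the Unique Games Conjecture, the order $\sqrt\varepsilon$ is optimal in polynomial time. For fixed $\eta$, the propagation time is $O(m\log^4m)$ on unweighted graphs with $m$ edges. The proof rests on an equipartition inequality for stable equilibria whose constants do not depend on the graph.

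## 1 Introduction

Graph neural networks built from particle systems treat node features as positions and edges as forces. The Allen–Cahn message passing of Wang et al. (2023) combines attraction, repulsion and a double-well potential. The features are meant to settle into two clusters that respect the forces, so that a deep network neither oversmooths nor merges heterophilic neighbors.

Wang et al. support this picture with a flocking theorem. It assumes that the nodes split into two groups, that all pairs within a group attract strongly, that no pair across the groups attracts, and that the two group centers are initially far apart. Under these hypotheses the clusters are known before propagation begins.

Forces estimated from data behave differently. Some have the wrong sign, so no partition agrees with all of them. Finding the best partition then includes Max-Cut as a special case, and the energy has poor local minima. The basic question is whether Allen–Cahn dynamics finds good clusters in this situation.

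We prove that it does, on every signed graph, if repulsion is written in signed-Laplacian form and the well is switched on slowly. Let $\varepsilon$ be the weight fraction of forces violated by the best partition.

1. **Equipartition.** At every stable equilibrium, the potential energy is at most $\rho$ times the interaction energy, plus $O(\varepsilon)$. Here $\rho=9/8$ for the quartic well, and $\rho=1$ for a well built from the Gaussian isoperimetric profile (Theorem 1).
2. **Clustering.** With a randomized read-out, and up to an arbitrarily small additive error, the network violates a fraction at most $(2\varepsilon)^{8/17}$ of the forces with the quartic well and $\sqrt{2\varepsilon}-\varepsilon$ with the Gaussian well (Theorem 2). The approximation ratios are $0.70$ and $1/\sqrt2$.
3. **Depth.** With a small noise between layers, the propagation time is nearly linear in the number of edges of an unweighted graph. Without noise, the same accuracy holds from random inputs, but we give no time bound.
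4. **Flocking.** After one more stage, every feature satisfies $|x_i|\ge1/3$. If the repulsive weight exceeds the violation bound, the Dirichlet energy has a positive lower bound independent of the graph size (Corollary 2).

These results need no spectral gap, density or random graph model. We know of no earlier published worst-case approximation guarantee above $1/2$ for the Allen–Cahn flow. Semidefinite programming achieves a better ratio, and we do not improve on it. Our results show what the double-well dynamics itself can do with one number per node.

## 2 Background

**Allen–Cahn message passing.** With fixed coefficients, each channel of ACMP evolves by

$$
\dot x_i=\alpha\sum_j\bar a_{ij}(x_j-x_i)+\delta x_i(1-x_i^2),\tag{1}
$$

where $\bar a_{ij}>0$ means attraction and $\bar a_{ij}<0$ means repulsion. The channels do not interact, so we study one.

**Signed graphs.** A signed graph on $N$ nodes is a symmetric matrix $(a_{ij})$ with zero diagonal and no zero row. We normalize it so that $\sum_{i,j}|a_{ij}|=1$. Put

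$$
s_{ij}=\operatorname{sgn}a_{ij},\qquad \mu_i=\sum_j|a_{ij}|,\qquad \langle x,y\rangle=\sum_i\mu_ix_iy_i,
$$

with $\operatorname{sgn}0=1$. The norm $\|\cdot\|$, gradients and Hessians refer to this inner product. Functions act on vectors entrywise. The signed Laplacian and its bilinear form are

$$
(Lx)_i=x_i-\frac1{\mu_i}\sum_ja_{ij}x_j,\qquad
\mathbf E(x,y)=\langle x,Ly\rangle=\frac12\sum_{i,j}|a_{ij}|(x_i-s_{ij}x_j)(y_i-s_{ij}y_j).
$$

We write $\mathbf E(x)=\mathbf E(x,x)$. Note that $0\preceq L\preceq2I$.

**Frustration.** For $g\in[-1,1]^N$ define

$$
\operatorname{viol}(g)=\frac12\Big(1-\sum_{i,j}a_{ij}g_ig_j\Big).
$$

For a coloring $\sigma\in\{\pm1\}^N$, this is the total weight of pairs with $\sigma_i\ne s_{ij}\sigma_j$. For general $g$, it is the expected violated weight when the colors are drawn independently with means $g_i$. The *frustration* is

$$
\varepsilon=\min_{\sigma\in\{\pm1\}^N}\operatorname{viol}(\sigma)\in[0,1/2].
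$$

If all edges are repulsive, $1-\varepsilon$ is the normalized value of Max-Cut.

## 3 Motivations

### 3.1 Two traps for attractive and repulsive forces

Take $\alpha=1$ and $\bar a_{ij}=a_{ij}/\mu_i$. The interaction term of (1) then equals $-(Lx)_i+2q_ix_i$, where $q_i$ is the share of the weight at $i$ that is repulsive. Repulsion therefore pushes each feature away from zero regardless of its neighbors. Removing this self-amplification gives

$$
\dot x=-Lx+\delta x(1-x^2),\tag{2}
$$

in which a repulsive neighbor $j$ pulls $x_i$ toward $-x_j$. Both systems can be trapped even when there is no frustration.

**Proposition 1.**

(i) *On the 4-cycle with $\bar a_{ij}=-1/2$ on every edge, $\varepsilon=0$. Yet for all $\alpha,\delta>0$, system (1) has a linearly stable equilibrium whose signs violate half of the edges.*

(ii) *For each fixed $\delta>0$, there is a graph with at most six nodes and $\varepsilon=0$ on which (2) has a linearly stable equilibrium $x$ with $\operatorname{viol}(\operatorname{sgn}x)\ge1/28$.*

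We therefore use the form (2), and let $\delta$ grow from $0$.

### 3.2 The energy and the choice of well

A *double well* is an even function $W\in C^1[-1,1]$, real analytic on $(-1,1)$, such that

$$
W(1)=W'(1)=0,\qquad W'<0\text{ on }(0,1),\qquad W''\ge W''(0)=-1.
$$

Write $W_0=W(0)$. These conditions imply $|W'|\le1$ and $0\le W\le W_0\le1/2$. For a well depth $\delta\ge0$ and a small leak $\ell\ge0$, define

$$
\Phi_\delta(x)=\frac12\mathbf E(x)+\frac\ell2\|x\|^2+\delta\langle1,W(x)\rangle.\tag{3}
$$

The idea of the analysis is as follows. Gradient flow lowers $\Phi_\delta$, while raising $\delta$ increases it at the rate $\langle1,W(x)\rangle$. Suppose that, at stable states, the potential term makes up at most a fraction $\theta$ of the energy. Then the energy grows no faster than $\delta^\theta$. It is $O(\varepsilon)$ when $\delta\approx\varepsilon$, so it is $O(\varepsilon^{1-\theta})$ when $\delta=1$. The following one-variable condition controls $\theta$ on all graphs at once.

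**Definition.** A double well is *$\rho$-admissible* if there is an even $f\in C^1(-1,1)$ with $0\le f\le f(0)=\sqrt{2W_0}$ and $f(1^-)=0$, such that $F(x)=\int_0^xf'(t)^2\,dt$ is bounded and

$$
2W+W''f^2\le W'\cdot(F-\rho x)\quad\text{on }(-1,1).\tag{4}
$$

We use the *quartic well* $W_4$ and the *Gaussian well* $W_G$, given by

$$
W_4(x)=\frac14(1-x^2)^2,\qquad W_G(x)=\frac1\pi e^{-z^2}\ \text{ where }x=\operatorname{erf}(z/\sqrt2).
$$

Up to scaling, $W_G$ is the square of the Gaussian isoperimetric profile.

**Proposition 2.** *The well $W_4$ is $9/8$-admissible, and $W_G$ is $1$-admissible. No double well is $\rho$-admissible with $\rho<1$, and $W_G$ is the only $1$-admissible one.*

## 4 Annealed Allen–Cahn Message Passing

**Network architecture.** Features lie in a cube $Q=[-b,b]^N$ with $1/2\le b\le1$. Starting from $x^0\in Q$, layer $k=0,\dots,K-1$ performs two steps.

1. Replace $x^k$ by $(1-r)x^k+r\xi^k$, where the $\xi^k$ are independent and uniform on $Q$.
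2. Obtain $x^{k+1}$ by running the following flow for time $\tau_k$, with $\delta=\delta_k:=k/K$:

$$
\dot x_i=-(\nabla\Phi_\delta(x))_i=\frac1{\mu_i}\sum_j|a_{ij}|(s_{ij}x_j-x_i)-\ell x_i-\delta W'(x_i).\tag{5}
$$

For $W_4$ we take $\ell=0$ and $b=1$, so that (5) is exactly (2). For $W_G$, the leak keeps the features away from $\pm1$, where $W_G''$ is unbounded.

**Read-out.** Node $i$ receives color $+1$ with probability $(1+g(x_i^K))/2$, where

$$
g(x)=\operatorname{sgn}(x)\sqrt{1-W(x)/W_0}.
$$

For the quartic well, $g(x)=x\sqrt{2-x^2}$. Since $\operatorname{viol}$ is affine in each coordinate, the colors can also be fixed one node at a time without increasing the violation.

**Computational complexity.** Evaluating (5) takes one pass over the edges. A numerical solver that returns a point of $Q$ within $r$ of the exact layer output, in the supremum norm, changes only the constants in our proofs. For fixed accuracy, the network of Theorem 2(a) can therefore be simulated in time polynomial in $1/\min_i\mu_i$.

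## 5 Equipartition, Clustering and Dirichlet Energy

All proofs are in the appendix. Throughout, states lie in $(-1,1)^N$, or in $[-1,1]^N$ for the quartic well. We call $x$ *$\kappa$-stable at $\delta$* if

$$
\|\nabla\Phi_\delta(x)\|\le\kappa\qquad\text{and}\qquad\nabla^2\Phi_\delta(x)\succeq-\kappa I.
$$

**Theorem 1 (equipartition).** *Let $W$ be $\rho$-admissible. On every signed graph, every state $x$ that is $\kappa$-stable at $\delta\ge0$ satisfies*

$$
\delta\langle1,W(x)\rangle\le\rho\cdot\frac12\mathbf E(x)+2W_0\,\varepsilon+C(\kappa+\ell),
$$

*where $C$ depends only on $\rho$ and the function $f$ in (4).*

For $p=1/(1+\rho)$, define

$$
B_p(\varepsilon)=\frac{(2\varepsilon)^p-2p\varepsilon}{2(1-p)}.
$$

This function increases strictly from $B_p(0)=0$ to $B_p(1/2)=1/2$. For our two wells,

$$
B_{8/17}(\varepsilon)=\frac{17(2\varepsilon)^{8/17}-16\varepsilon}{18},\qquad B_{1/2}(\varepsilon)=\sqrt{2\varepsilon}-\varepsilon.
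$$

**Theorem 2 (clustering on every signed graph).** *Let $(W,p)$ be $(W_4,8/17)$ or $(W_G,1/2)$, and let $0<\eta<1$.*

(a) *For each $0<\mu_*\le1/2$, there are parameters $b$, $\ell\le\eta$, $r\le\eta$, $K$ and $\tau_k\equiv\tau$, depending only on $W$, $\eta$ and $\mu_*$, with*

$$
K\tau\le\operatorname{poly}(1/\eta)\,\mu_*^{-1}\log^4(1/\mu_*),
$$

*such that the following holds. For every signed graph with $\min_i\mu_i\ge\mu_*$ and every $x^0\in Q$, with probability at least $1-\eta$,*

$$
\operatorname{viol}(g(x^K))\le B_p(\varepsilon)+\eta,\qquad
\operatorname{viol}(\operatorname{sgn}x^K)\le2\big(B_p(\varepsilon)+\eta\big).\tag{6}
$$

(b) *Keep $b$ and $\ell$, which do not depend on $\mu_*$, and set $r=0$. For every signed graph and every law of $x^0$ with a density on $Q$, there are $K$ and finite times $\tau_k$ such that (6) holds with probability at least $1-\eta$. These times may depend on the graph and the law.*

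The schedule in (a) does not depend on $\varepsilon$. One may take $\mu_*=1/(2m)$ for an unweighted graph with $m$ edges, and $\mu_*=1/N$ for a regular graph.

**Corollary 1 (approximation ratio).** *When (6) holds, the read-out $g$ satisfies forces of expected weight at least $(1-\varepsilon)/\sqrt2-\eta$ for $W_G$. For $W_4$ with $\eta\le10^{-3}$, the expected weight is at least $0.70\,(1-\varepsilon)$.*

The table compares worst-case guarantees, omitting $\eta$.

| Method | Violation bound as $\varepsilon\to0$ | Ratio |
|---|---|---|
| Recursive spectral partitioning (Trevisan, 2012; Soto, 2015) | $4\sqrt\varepsilon$ | $0.614$ |
| Annealed ACMP, quartic well | $\frac{17}{18}(2\varepsilon)^{8/17}$ | $0.70$ |
| Annealed ACMP, Gaussian well | $\sqrt{2\varepsilon}$ | $0.707$ |
| Semidefinite programming (Goemans & Williamson, 1995) | $\frac2\pi\sqrt\varepsilon$ | $0.878$ |

The spectral guarantee equals that of a random coloring once $\varepsilon\ge1/3$, whereas $B_p(\varepsilon)<1/2$ for every $\varepsilon<1/2$. Under the Unique Games Conjecture, for each fixed $\varepsilon\in(0,1/2)$, it is NP-hard to guarantee a violation smaller than $\frac2\pi\arcsin\sqrt\varepsilon$ by any constant (Khot et al., 2007; Mossel et al., 2010). The Gaussian well is within a factor $\pi/\sqrt2$ of this limit.

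We next obtain two separated clusters. Let $q=\sum_{a_{ij}<0}|a_{ij}|$ be the total repulsive weight. Let

$$
\phi=\min_{0<\mu(S)\le1/2}\ \frac1{\mu(S)}\sum_{i\in S,\,j\notin S}|a_{ij}|
$$

be the conductance of the underlying unsigned graph.

**Corollary 2 (flocking).** *In either setting of Theorem 2, continue (5) from $x^K$ with $\delta=2$ and no further noise. Put $\nu=4(B_p(\varepsilon)+\eta)$. With probability at least $1-\eta$, the features converge to a limit $x^\infty$ with the following properties.*

(i) *Every node has $|x_i^\infty|\ge1/3$, and $\operatorname{viol}(\operatorname{sgn}x^\infty)\le\nu$.*

(ii) *The unsigned Dirichlet energy satisfies $\sum_{i,j}|a_{ij}|(x_i^\infty-x_j^\infty)^2\ge\frac49(q-\nu)$.*

(iii) *If $\phi>0$, then for any labels $\sigma^*\in\{\pm1\}^N$, the coloring $\operatorname{sgn}x^\infty$ agrees with $\sigma^*$ or with $-\sigma^*$ outside a set of $\mu$-weight at most $(\operatorname{viol}(\sigma^*)+\nu)/(2\phi)$.*

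Part (iii) allows the forces with the wrong sign to be placed by an adversary. Part (ii) needs repulsion: on a purely attractive graph, consensus satisfies every force.

## 6 Related work

**Allen–Cahn models on graphs.** Bertozzi & Flenner (2012) introduced graph Ginzburg–Landau energies for classification. The flocking analysis of Wang et al. (2023) follows Fang et al. (2019). The form of repulsion in (2) is that of Altafini (2013). Keetch & van Gennip (2019) proposed a signless Ginzburg–Landau energy for Max-Cut, proved Γ-convergence, and tested a threshold scheme numerically. Cucuringu et al. (2021) developed such a scheme for signed networks. Γ-convergence controls global minimizers, whereas our results concern the states that the flow reaches.

**Analog optimization and Max-Cut.** Slowly raising the gain of a soft-spin system is an old heuristic (Hopfield & Tank, 1985). It is also the operating principle of the coherent Ising machine (Wang et al., 2013), whose standard model has a quartic well. Yamamura et al. (2024) and Zhou et al. (2026) analyze such machines on random spin glasses. Worst-case ratios above $1/2$ without semidefinite programming were proved by Trevisan (2012), Soto (2015) and Kale & Seshadhri (2011). With many coupled channels, local methods can approach the semidefinite optimum (Mei et al., 2017; Yau et al., 2024). That mechanism is absent from a single channel.

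**Stable solutions.** For bounded entire solutions in Euclidean space, Modica (1985) bounds the gradient energy by the potential energy. Cabré et al. (2021) prove a reverse estimate, up to constants, for stable solutions. Theorem 1 is an estimate in this reverse direction, with explicit constants, on arbitrary frustrated graphs.

Testing stability with a function of the solution goes back at least to Crandall & Rabinowitz (1975). The identity $II''=-1$ for the Gaussian isoperimetric profile is central in Bakry & Ledoux (1996) and Bobkov (1997). The same profile drives the diffusion that Eldan & Naor (2019) use to round semidefinite solutions. Our Lemma 3 adapts the two-trajectory argument of Jin et al. (2017).

## 7 Conclusion

Annealed Allen–Cahn message passing has a worst-case clustering guarantee on every signed graph. Stability limits the share of the energy held by the well, and this limits the cost of deepening the well. The argument singles out the Gaussian well, which attains the order $\sqrt\varepsilon$.

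Several questions remain. Proposition 2 shows that our method cannot give the exponent $1/2$ for the quartic well, but it does not show that the quartic dynamics fails to attain it. We do not know whether polylogarithmic depth suffices. Our analysis also requires fixed symmetric forces, so it does not cover attention weights that change with the features.

# Appendix

Appendix A treats the wells, and Appendix B proves the equipartition inequality. Appendix C proves Theorem 2. Appendix D proves the corollaries and Proposition 1.

## A Admissible wells

**Proof of Proposition 2.**

*The quartic well.* Put $t=x^2$ and $f=(1-t)(1+t/2)/\sqrt2$. Then $0\le f\le f(0)=\sqrt{2W_0}$ and $f(1)=0$. Also

$$
f'=-\frac{x+2x^3}{\sqrt2},\qquad 2xF=\frac{t^2}3+\frac{4t^3}5+\frac{4t^4}7.
$$

Using $W'=-x(1-t)$, $W''=3t-1$ and $\rho=9/8$, we find

$$
\begin{aligned}
W'(F-\rho x)-2W-W''f^2
&=\frac{1-t}2\Big[\frac94t-2xF-(1-t)+(1-3t)(1-t)\Big(1+\frac t2\Big)^2\Big]\\
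&=\frac{t(1-t)}2\Big[\frac14-\frac{13}{12}t+\frac65t^2+\frac5{28}t^3\Big].
\end{aligned}
$$

The first three terms of the last bracket form a positive quadratic, because $(13/12)^2<6/5$. Hence (4) holds.

*The Gaussian well.* Take $f=\sqrt{2W_G}=\sqrt{2/\pi}\,e^{-z^2/2}$, which equals $dx/dz$. Then $f'=-z$ and $f''=-1/f$. It follows that

$$
W_G'=-zf,\qquad W_G''=z^2-1,\qquad W_G'''=2z/f.\tag{7}
$$

Thus $W_G$ is a double well. Since $f'^2=W_G''+1$, we have $F=x+W_G'$, which is bounded. With $\rho=1$, both sides of (4) equal $z^2f^2$.

*Optimality and uniqueness.* Suppose (4) holds, and put $\psi=\sqrt{2W}$. Dividing (4) by $\psi$ and rearranging gives

$$
(1-\rho)\psi+\psi\Big(f'-\frac{\psi'f}\psi\Big)^2+\Gamma'\le0,\qquad
\Gamma:=\psi'f^2-\psi\,(F-\rho x).\tag{8}
$$

We have $\Gamma(0)=0$. By Cauchy–Schwarz, $f(x)^2\le(1-x)\sup F$ on $[0,1)$. Since $\psi'$ is integrable, $(1-x)\psi'(x)\to0$ along some sequence tending to $1$. Along this sequence, $\Gamma\to0$. Integrating (8) yields

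$$
\int_0^1\psi\Big(f'-\frac{\psi'f}\psi\Big)^2dx\le(\rho-1)\int_0^1\psi\,dx.
$$

So $\rho\ge1$.

If $\rho=1$, then $f/\psi$ is constant, and the value at $0$ gives $f=\psi$. Now (8) says that $\Gamma$ is nonincreasing, so its boundary values force $\Gamma\equiv0$. This means $\psi\psi'-F+x=0$, and differentiating gives $\psi\psi''=-1$. The positive solutions with $\psi'(0)=0$ are $c\sqrt{2W_G(x/c)}$ for $c>0$. The first positive zero of $\psi$ is at $1$, so $c=1$. ∎

## B The equipartition inequality

**Proof of Theorem 1.** Let $\sigma$ be a coloring with $\operatorname{viol}(\sigma)=\varepsilon$. Put $f_i=f(x_i)$ and $y_i=\sigma_if_i$.

On a pair satisfied by $\sigma$, we have $(y_i-s_{ij}y_j)^2=(f_i-f_j)^2$. A violated pair contributes an extra $4f_if_j\le8W_0$. Therefore

$$
\mathbf E(y)\le\frac12\sum_{i,j}|a_{ij}|(f_i-f_j)^2+4W_0\varepsilon.
$$

Cauchy–Schwarz gives $(f(u)-f(v))^2\le(u-v)(F(u)-F(v))$. Apply this with $u=x_i$ and $v=s_{ij}x_j$. Since $f$ is even and $F$ is odd, we obtain

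$$
\mathbf E(y)\le\mathbf E(x,F(x))+4W_0\varepsilon.\tag{9}
$$

The Hessian of $\Phi_\delta$ is $L+\ell I+\delta\operatorname{diag}W''(x)$, and $\|y\|^2\le2W_0\le1$. Stability therefore gives

$$
\mathbf E(y)+\delta\langle1,(W''f^2)(x)\rangle\ge-(\kappa+\ell).\tag{10}
$$

Next, $\|Lx+\delta W'(x)\|\le\kappa+\ell$. Taking the inner product with the bounded vector $F(x)-\rho x$ gives

$$
\mathbf E(x,F(x))\le\rho\,\mathbf E(x)-\delta\langle W'(x),F(x)-\rho x\rangle+C(\kappa+\ell).\tag{11}
$$

Combining (9), (10) and (11),

$$
\delta\sum_i\mu_i\Big[W'(x_i)\big(F(x_i)-\rho x_i\big)-W''(x_i)f_i^2\Big]\le\rho\,\mathbf E(x)+4W_0\varepsilon+C(\kappa+\ell).
$$

By (4), the bracket is at least $2W(x_i)$. Dividing by $2$ proves the theorem. For the quartic well all functions involved are polynomials, so the argument also applies on the closed cube. ∎

## C Proof of Theorem 2

Here $W$ is $W_4$ or $W_G$, with $\rho$ as in Proposition 2. We put $p=1/(1+\rho)$ and $\theta=1-p$. Constants $c,C,C_1$ depend only on $W$. The parameter $\kappa\le1/4$ is taken sufficiently small.

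### C.1 The invariant cube

For $W_4$, take $\ell=0$ and $b=1$. For $W_G$, take $\ell=\kappa$ and $b=\operatorname{erf}\big(\sqrt{2\log(1/\kappa)}\big)$. At this $b$ we have $z=2\sqrt{\log(1/\kappa)}$ and $f=\sqrt{2/\pi}\,\kappa^2$. Using (7), we see that for small $\kappa$ both wells satisfy

$$
b\ge\tfrac12,\qquad 2|W'(b)|\le\ell b,\qquad |W'''|\le M:=\kappa^{-3}\ \text{ on }[-b,b].
$$

If $x\in Q$ and $x_i=b$, then $(Lx)_i\ge0$, so $\dot x_i\le0$ whenever $\delta\le2$. The opposite face is symmetric. Thus $Q$ is forward invariant under (5), and $\Phi_\delta$ is analytic near $Q$. The noise step also preserves $Q$. For $\delta\le1$, we have on $Q$

$$
0\le\Phi_\delta\le2,\qquad\|\nabla\Phi_\delta\|_\infty\le4,\qquad\|\nabla^2\Phi_\delta\|\le5M.\tag{12}
$$

We use the following standard fact. It combines the convergence theorem of Łojasiewicz (1984) with the center-stable manifold theorem (Shub, 1987, Theorem III.7). See Panageas & Piliouras (2017) for the covering argument that handles non-isolated critical points.

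**Fact.** *Let a function be analytic near a compact set that is forward invariant under its gradient flow. Then every trajectory in that set converges to a critical point. For Lebesgue-almost every initial point, the Hessian at the limit is positive semidefinite.*

### C.2 The read-out

**Lemma 1.** *For every $x\in[-1,1]^N$,*

$$
\operatorname{viol}(\operatorname{sgn}x)\le2\operatorname{viol}(g(x))\le\Phi_1(x)/W_0.
$$

**Proof.** Let $h=\sqrt{2W_0}\,g$, so that $W=W_0-h^2/2$. On $(0,1)$,

$$
(W'^2+2W)'=2W'(W''+1)\le0.
$$

Hence $W'^2\le2(W_0-W)=h^2$. Since $h'=-W'/h$, the odd function $h$ is $1$-Lipschitz. It follows that $\mathbf E(h(x))\le\mathbf E(x)$, and so

$$
\Phi_1(x)\ge\frac12\mathbf E(h(x))+W_0-\frac12\|h(x)\|^2
=W_0-\frac12\sum_{i,j}a_{ij}h(x_i)h(x_j)=2W_0\operatorname{viol}(g(x)).
$$

For the other inequality, write

$$
2\operatorname{viol}(g(x))=\sum_{i,j}|a_{ij}|\big(1-s_{ij}g(x_i)g(x_j)\big).
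$$

Each factor in parentheses is nonnegative, and it is at least $1$ on pairs violated by $\operatorname{sgn}x$. ∎

### C.3 The cost of annealing

The next lemma does not assume that the states follow a continuous branch of equilibria. Jumps at bifurcations are allowed.

**Lemma 2.** *Let $K\ge1/\kappa$, and let $x^0,\dots,x^K\in Q$ satisfy the following two conditions.*

(i) *For $0\le k<K$, we have $\Phi_{\delta_k}(x^{k+1})\le\Phi_{\delta_k}(x^k)+\kappa/K$.*

(ii) *The state $x^k$ is $\kappa$-stable at $\delta_k$ for all but at most $2\kappa K$ indices $k\in\{0,\dots,K\}$.*

*Then $\Phi_1(x^K)/W_0\le2B_p(\varepsilon)+C\kappa^p$.*

**Proof.** Call $k$ *good* if $x^k$ is $\kappa$-stable at $\delta_k$. Put

$$
e_k=\Phi_{\delta_k}(x^k)/W_0,\qquad V_k=\langle1,W(x^k)\rangle/W_0\in[0,1].
$$

Condition (i) gives

$$
e_k\le e_{k-1}+\frac{V_k+\kappa/W_0}K.\tag{13}
$$

*Step 1: the input is forgotten.* There is a good index $k_0\le2\kappa K$. At $x=x^{k_0}$, the bounds $\langle x,\nabla\Phi_{\delta_{k_0}}(x)\rangle\le\kappa$ and $|W'|\le1$ give

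$$
\mathbf E(x)+\ell\|x\|^2\le\kappa+\delta_{k_0}\le3\kappa.
$$

So $e_{k_0}\le C\kappa$. Then (13) yields

$$
e_k\le\delta_k+C\kappa\qquad(k\ge k_0).\tag{14}
$$

*Step 2: growth at later layers.* Let $k_1=\lceil2K\max\{\varepsilon,\kappa\}\rceil$. Then $k_0\le k_1\le K$ and

$$
\max\{2\varepsilon,2\kappa\}\le\delta_{k_1}\le2\varepsilon+3\kappa.
$$

At a good index, Theorem 1 gives $\delta_kV_k\le\rho(e_k-\delta_kV_k)+2\varepsilon+C\kappa$. For a suitable constant $C_1$, this implies

$$
\delta_k(V_k+\kappa/W_0)\le\theta u_k,\qquad u_k:=e_k+\frac{2p\varepsilon+C_1\kappa}\theta.
$$

For good $k>k_1$, inequality (13) now gives $(1-\theta/k)u_k\le u_{k-1}$. Since $(1-1/k)^\theta\le1-\theta/k$, we get

$$
u_k\delta_k^{-\theta}\le u_{k-1}\delta_{k-1}^{-\theta}.
$$

At any other $k>k_1$, inequality (13) shows that $u_k\delta_k^{-\theta}$ increases by at most $C\kappa^{-\theta}/K$. There are at most $2\kappa K$ such indices, so their total contribution is at most $C\kappa^p$.

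*Step 3: conclusion.* Using $\delta_K=1$ and (14),

$$
u_K\le u_{k_1}\delta_{k_1}^{-\theta}+C\kappa^p
\le\delta_{k_1}^p+\frac p\theta(2\varepsilon)^p+C\kappa^p
\le\frac{(2\varepsilon)^p}\theta+C\kappa^p.
$$

Since $e_K\le u_K-2p\varepsilon/\theta$, the lemma follows. ∎

### C.4 Leaving unstable states

**Lemma 3.** *Suppose that $\min_i\mu_i\ge\mu_*$ and $0\le\delta\le1$. Let $R=1/(4M\tau)$, and assume*

$$
0<r\le R/4,\qquad\kappa\tau\ge\max\Big\{3,\ \log\frac4{r\mu_*}\Big\}.\tag{15}
$$

*Let $x\in Q$ fail to be $\kappa$-stable at $\delta$, and let $\xi$ be uniform on $Q$. With probability at least $1/2$, the flow (5) started at $(1-r)x+r\xi$ lowers $\Phi_\delta$ by at least $\Delta:=\mu_*R^2/(4\tau)$ within time $\tau$.*

**Proof.** Let $U=\{y\in Q:\|y-x\|_\infty\le R\}$. The starting point is within $2r\le R/2$ of $x$ in the supremum norm. A trajectory $y(t)$ that leaves $U$ therefore travels a distance of at least $\sqrt{\mu_*}R/2$ in $\|\cdot\|$. By Cauchy–Schwarz, it dissipates

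$$
\int_0^\tau\|\dot y\|^2\,dt\ge\Delta.
$$

It remains to show that the trajectory stays in $U$ with probability at most $1/2$.

*Case 1: $\|\nabla\Phi_\delta(x)\|>\kappa$.* By (12), the velocity throughout $U$ is within $5MR\le\kappa/2$ of $-\nabla\Phi_\delta(x)$. A trajectory staying in $U$ would be displaced by at least $\kappa\tau/2\ge3/2>2R$, which is impossible.

*Case 2: $H=\nabla^2\Phi_\delta(x)$ has least eigenvalue $-\lambda<-\kappa$.* Let $v$ be a corresponding eigenvector with $\|v\|=1$. Suppose that two trajectories $y,\tilde y$ stay in $U$ and that $y(0)-\tilde y(0)=\gamma v$. Then $w=e^{-\lambda t}(y-\tilde y)$ satisfies

$$
\dot w=-(H+\lambda I)w-D(t)w.
$$

By the mean value theorem, $D(t)$ is diagonal with $\|D(t)\|\le MR=1/(4\tau)$.

Since $H+\lambda I\succeq0$, we have $\|w(t)\|\le e^{1/4}|\gamma|$ for $t\le\tau$. Moreover, $\frac d{dt}\langle v,w\rangle=-\langle v,Dw\rangle$. Hence

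$$
\|w(\tau)\|\ge\big(1-e^{1/4}/4\big)|\gamma|\ge|\gamma|/2.
$$

On the other hand, $\|y(\tau)-\tilde y(\tau)\|\le2R\le1$. Thus $|\gamma|\le2e^{-\kappa\tau}$.

It follows that the starting points whose trajectories stay in $U$ meet each line parallel to $v$ in a set of Euclidean diameter at most $2e^{-\kappa\tau}/\sqrt{\mu_*}$. The starting point is uniform on a cube of side $2br\ge r$. Every projection of this cube onto a hyperplane has volume at most $\sqrt N(2br)^{N-1}$. By Fubini's theorem and $N\le1/\mu_*$, the probability of staying in $U$ is at most

$$
\frac{2e^{-\kappa\tau}}{r\mu_*}\le\frac12.\qquad∎
$$

### C.5 Completion of the proof

Choose $\kappa=c\,\eta^{1/p}\le\eta$, with $c$ so small that the error term in Lemma 2 is at most $2\eta$. By Lemma 1, it suffices to prove that, with probability at least $1-\kappa$,

$$
\Phi_1(x^K)/W_0\le2\big(B_p(\varepsilon)+\eta\big).\tag{16}
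$$

We do this by checking the two conditions of Lemma 2.

**Part (a).** Set

$$
\tau=\frac{C_0}\kappa\log\frac1{\kappa\mu_*},\qquad
K=\Big\lceil\frac6{\kappa^2\Delta}\Big\rceil=\Big\lceil\frac{384\,\tau^3}{\kappa^8\mu_*}\Big\rceil,\qquad
r=\frac\kappa{8K}.
$$

Then $r\le R/4$, and

$$
\log\frac4{r\mu_*}=O\Big(\log\frac1{\kappa\mu_*}+\log C_0\Big).
$$

So (15) holds for a large absolute constant $C_0$. The total time is

$$
K\tau=O\Big(\kappa^{-12}\mu_*^{-1}\log^4\frac1{\kappa\mu_*}\Big),
$$

which has the stated form.

By (12), a noise step raises the energy by at most $8r=\kappa/K$. The flow does not raise it. This gives condition (i).

Let $A_k\ge0$ be the energy dissipated by the flow in layer $k$. Summing the energy changes over all layers gives

$$
\sum_kA_k\le\Phi_0(x^0)+\kappa+W_0\le3.
$$

Let $Z$ be the number of indices $k<K$ at which $x^k$ is not $\kappa$-stable at $\delta_k$. Apply Lemma 3 conditionally on each $x^k$ and sum over $k$. This gives $\frac\Delta2\,\mathbb EZ\le3$, so $\mathbb EZ\le\kappa^2K$.

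By Markov's inequality, $Z\le\kappa K$ with probability at least $1-\kappa$. Counting the index $K$ as well, there are then at most $\kappa K+1\le2\kappa K$ exceptions. This is condition (ii).

**Part (b).** Take $K=\lceil2/\kappa\rceil$. Condition (i) holds because $r=0$.

We choose the times inductively. Suppose that $x^k$ has a density. By the Fact, the flow at $\delta_k$ almost surely converges to a $0$-stable state. So there is a finite $\tau_k$ such that, with probability at least $1-\kappa/K$, the state $x^{k+1}$ is $(\kappa/2)$-stable at $\delta_k$.

Since $|W'|\le1$, $W''\ge-1$ and $1/K\le\kappa/2$, such a state is $\kappa$-stable at $\delta_{k+1}$. A finite-time flow map is a diffeomorphism onto its image, so $x^{k+1}$ again has a density.

By a union bound, with probability at least $1-\kappa$, the only possible exception in condition (ii) is $k=0$. ∎

## D Remaining proofs

**Proof of Corollary 1.** For the Gaussian well,

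$$
1-B_{1/2}(\varepsilon)-\frac{1-\varepsilon}{\sqrt2}
=\Big(1-\frac1{\sqrt2}\Big)+\Big(1+\frac1{\sqrt2}\Big)\varepsilon-\sqrt{2\varepsilon}\ge0
$$

by the arithmetic–geometric mean inequality.

For the quartic well, put $t=2\varepsilon\in[0,1]$. The concave function $t^{8/17}$ lies below its tangent at $1/3$, so

$$
17t^{8/17}\le3^{-8/17}(9+24t)\le0.5964\,(9+24t).
$$

Consequently,

$$
18\big[1-B_{8/17}(\varepsilon)-0.7(1-\varepsilon)\big]
=5.4+14.3t-17t^{8/17}\ge0.0324-0.0136t>0.018.
$$

The margin exceeds $10^{-3}$, which absorbs $\eta$. ∎

**Proof of Corollary 2.** In setting (b), $x^K$ has a density, as shown above. In setting (a), it has one because of the last noise step. By the Fact, $x^\infty$ exists and is almost surely $0$-stable at $\delta=2$.

(i) Test the Hessian on the $i$-th coordinate vector. Since $a_{ii}=0$, this gives $1+\ell+2W''(x_i^\infty)\ge0$. Hence $W''(x_i^\infty)\ge-2/3$. For $W_4$, this means $|x_i^\infty|\ge1/3$. For $W_G$, it means $|x_i^\infty|\ge\operatorname{erf}(1/\sqrt6)>1/3$. Moreover,

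$$
\Phi_1(x^\infty)\le\Phi_2(x^\infty)\le\Phi_2(x^K)\le2\Phi_1(x^K).
$$

On the event (16), Lemma 1 gives $\operatorname{viol}(\operatorname{sgn}x^\infty)\le\nu$.

(ii) Repulsive pairs of total weight at least $q-\nu$ have features of opposite signs. On each such pair, $|x_i^\infty-x_j^\infty|\ge2/3$.

(iii) Let $S$ be the set where $\operatorname{sgn}x^\infty$ and $\sigma^*$ differ. Every edge leaving $S$ is violated by exactly one of the two colorings. Counting ordered pairs,

$$
2\phi\min\{\mu(S),1-\mu(S)\}\le2\sum_{i\in S,\,j\notin S}|a_{ij}|\le\operatorname{viol}(\sigma^*)+\nu.\qquad∎
$$

**Proof of Proposition 1.**

(i) Take $x=\sqrt{1+\alpha/\delta}\,(1,1,-1,-1)$ in cyclic order. The two neighbors of each node sum to zero, so $x$ is an equilibrium of (1). The Jacobian is symmetric, and its largest eigenvalue is

$$
2\alpha+\delta-3(\delta+\alpha)=-\alpha-2\delta<0.
$$

Two of the four edges are violated.

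(ii) First suppose $\delta\le1/2$. Use nodes $A_1,A_2,A,B,B_1,B_2$. All edges are attractive, so $\varepsilon=0$. Before normalization, the weights are:

- $1$ on $A_1A_2$ and $B_1B_2$;
- $\omega=\delta/8$ on $A_iA$ and $B_iB$, for $i=1,2$;
- $1/12$ on $AB$.

Let $\gamma=\sqrt{2/3}$. Consider the box in which $x_{A_i}\in[\gamma,1]$, $x_{B_i}\in[-1,-\gamma]$ and $x_A,x_B\in[-1,1]$. When $x_{A_i}=\gamma$,

$$
\dot x_{A_i}\ge(1+\gamma)\big(\delta\gamma(1-\gamma)-\omega\big)>0,
$$

because $\gamma(1-\gamma)>1/8$. The nodes $B_i$ are symmetric, so the box is forward invariant.

Up to normalization, the Hessian form is

$$
\sum_{\text{edges }ij}a_{ij}(y_i-y_j)^2+\delta\sum_id_iW_4''(x_i)y_i^2,
$$

where $d_i$ is the weighted degree. At the four outer nodes, $d_iW_4''>1$. At $A$ and $B$, we have $d_iW_4''\ge-5/24$. Also

$$
\omega(y_{A_i}-y_A)^2+\delta y_{A_i}^2\ge\frac\delta9y_A^2,
$$

and likewise for $B$. Since $2/9>5/24$, the Hessian is positive definite throughout the box.

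The box therefore contains exactly one equilibrium, and it is linearly stable. Exchanging the two halves and negating all features preserves the box and the flow, so $x_B=-x_A$ at this equilibrium. The equation at $A$ rules out $x_A=0$. Thus the edge $AB$ is violated, and its share of the weight is

$$
\frac{1/12}{2+4\omega+1/12}\ge\frac1{28}.
$$

If $\delta>1/2$, delete $A$ and $B$, and join each $A_i$ to $B_i$ with weight $\omega=1/16<\delta/8$. The box on the four remaining nodes is again invariant, and $W_4''\ge1$ on it. Its unique equilibrium is linearly stable and violates a weight fraction $1/17$. ∎
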